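\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\com}{\mathbf{1}_{\mathrm{com}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wl}{\mathcal{W}_\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{#1}}
\allowdisplaybreaks

\title{Optimal Mechanisms for Delegated Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer allocates divisible goods, without money, to representatives who pass them on to the individuals they serve, as Feeding America does with food banks. Aggarwal, Mertzanidis, Psomas and Wang introduced this model. They showed that the Trading Post mechanism has Price of Anarchy at most $2\ell$ for every $p$-mean welfare objective, where $\ell$ is the rank times the incoherence of the valuation matrix. Equal division already achieves $\ell$. We determine what the best mechanism achieves.

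We add to the Trading Post an \emph{express lane}, in which a representative gives up its market purchases for a share of a limited number of items of its choice. This mechanism always has a pure equilibrium, and its Price of Anarchy for egalitarian welfare is $O(\ell^{3/4})$. The exponent is optimal among all deterministic mechanisms with pure equilibria, whatever their message spaces. The same mechanism is optimal, up to constant factors, for every $p\le0$, while the Trading Post and the competitive equilibrium are polynomially worse for every $p<0$. For private valuations we find the optimal exponent for every $p\le1$: a deterministic truthful variant attains it, and no Bayes--Nash equilibrium of a randomized mechanism improves on it. This also measures the cost of delegation itself. The optimal egalitarian ratio is $\Theta(\ell^{1/2})$ when individuals speak for themselves and $\Theta(\ell^{3/4})$ when they are represented.
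\end{abstract}

\section{Introduction}

In many allocation problems the bidders are not the consumers. Feeding America gives food banks an artificial currency with which to bid for donations, and each food bank hands what it wins to the people it serves~\cite{Pre22}. The designer cares about those people, but deals only with their representatives.

Aggarwal, Mertzanidis, Psomas and Wang~\cite{AMPW24} modeled this as \emph{delegated bidding} and asked which mechanism the designer should use. They compared two kinds. Highest-bidder auctions have unbounded Price of Anarchy for Nash and egalitarian welfare. The Trading Post has Price of Anarchy at most $2$ for Nash welfare and at most $2\ell$ for every $p$-mean, where $\ell$ measures how concentrated the valuations can be. Their analysis also shows that dividing every item equally loses a factor of at most $\ell$. So for $p\ne0$ it was not known whether asking the representatives anything improves the order of the worst-case loss, nor how much loss is unavoidable. This paper answers both questions.

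\subsection{Our contribution}

We work in the model of~\cite{AMPW24}. The representatives, called centers, and the designer all maximize the $p$-mean of individual utilities. This is utilitarian welfare at $p=1$, Nash welfare at $p=0$ and egalitarian welfare at $p=-\infty$. For $p<0$ put $\theta=|p|/(1+|p|)$, with $\theta=1$ at $p=-\infty$. Our results are governed by the exponent
\[
\gamma(p)=\begin{cases}p, & 0\le p\le1,\\[1mm] \dfrac{\theta(2+\theta)}{2+2\theta}, & -\infty\le p<0.\end{cases}
\]

We begin with lower bounds that apply to arbitrary mechanisms. For $p<0$, every deterministic mechanism with pure equilibria has Price of Anarchy $\Omega(\ell^{\gamma(p)})$ (Theorem~\ref{thm:nash}). When valuations are private, the bound $\Omega(\ell^{\gamma(p)})$ holds for every $p\le1$, every randomized mechanism and every Bayes--Nash equilibrium (Theorem~\ref{thm:bayes}). The obstruction for $p<0$ is specific to delegation. A center with many narrow specialists can behave like a center with a few generalists while getting about $\sqrt\ell$ times as much utility from the same bundle. The designer then cannot tell who is in need. To make this robust to randomization, we use concentration of measure on the hypercube to build a low-rank population of specialists that makes good use of every bundle that is not tiny.

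Our main positive result is a simple mechanism that meets the bound. Half of each item is sold at a Trading Post, and the other half stocks an \emph{express lane}. A center that joins the lane forfeits its purchases. In return it gets its pro-rata share, among the centers in the lane, of any $1/\sqrt\ell$ fraction of the items. A pure equilibrium always exists, and the Price of Anarchy is at most $8\ell^{\gamma(p)}$ for all $p\le1$ simultaneously (Theorem~\ref{thm:lane}). A direct version is truthful and has the same guarantee (Theorem~\ref{thm:truthful}). Markets alone cannot do this: for $p<0$, both the Trading Post and the competitive equilibrium lose $\Omega(\ell^{\theta})$, and $\theta>\gamma(p)$ (Proposition~\ref{prop:market}).

Here is why the egalitarian exponent is $3/4$, ignoring constants. Use per-capita units, in which the optimum satisfies $\OPT\le\sqrt\ell$. If a fraction $f$ of the population is in the lane, the lane is worth between $1/(f\sqrt\ell)$ and $1/f$ to any center, whoever its members are. Only centers with market utility below $1/f$ join, and the market leaves at most a fraction $1/(f\,\OPT)$ of the population that badly off. Hence $f\le\OPT^{-1/2}$. Everybody can therefore secure $\sqrt{\OPT/\ell}$, which is within a factor $\ell^{3/4}$ of $\OPT$.

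Two further results complete Table~\ref{tab:main}. Without delegation, the optimal exponent under private information is $\theta/(1+\theta)$ for $p<0$ (Theorem~\ref{thm:direct}). So delegation has a polynomial price exactly when $p<0$. For utilitarian welfare, the optimal pure Price of Anarchy is $\Theta(\sqrt\ell)$ (Theorem~\ref{thm:util}). That upper bound needs centers to know each other's preferences, since with private valuations the loss is $\Theta(\ell)$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccc}
Best achievable ratio & $p=-\infty$ & $p<0$ & $p=0$ & $0<p<1$ & $p=1$\\ \hline
Pure Price of Anarchy & $\Theta(\ell^{3/4})$ & $\Theta(\ell^{\gamma(p)})$ & $\Theta(1)$ & $O(\ell^p)$ & $\Theta(\ell^{1/2})$\\
Private valuations & $\Theta(\ell^{3/4})$ & $\Theta(\ell^{\gamma(p)})$ & $\Theta(1)$ & $\Theta(\ell^p)$ & $\Theta(\ell)$\\
Private valuations, no delegation & $\Theta(\ell^{1/2})$ & $\Theta(\ell^{\theta/(1+\theta)})$ & $\Theta(1)$ & $\Theta(\ell^p)$ & $\Theta(\ell)$
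\end{tabular}
\caption{Optimal guarantees over all mechanisms. Constants in the lower bounds depend on $p$. Constant bounds for $p=0$ were known~\cite{AMPW24,BGM22,CGG13}.}
\label{tab:main}
\end{table}

We do not determine the optimal pure Price of Anarchy for $0<p<1$. The express lane needs an upper bound on $\ell$, and it may leave goods unallocated. Our lower bounds allow the mechanism both of these freedoms.

\subsection{Related Work}

\paragraph{Delegation.} The model, the parameter $\ell$ and the question come from~\cite{AMPW24}. The lower bounds there concern highest-bidder auctions and the Trading Post, and already contrast narrow with uniform valuations. Babaioff et al.~\cite{BFT16} study benevolent mediators in facility location. Deligkas et al.~\cite{DFIMM26} and Lucet et al.~\cite{LBBM26} give algorithms for fairly dividing indivisible goods in hierarchies.

\paragraph{Markets without Money.} The Trading Post is due to Shapley and Shubik~\cite{SS77}. Br\^anzei et al.~\cite{BGM22} bound its loss in Nash welfare by letting each bidder buy a scaled copy of its optimal bundle. We use that deviation, as does~\cite{AMPW24}. Adding a small outside bid to make the game continuous is a standard device; see~\cite{FLZ09}. Our truthful mechanism calls the Partial Allocation mechanism of Cole et al.~\cite{CGG13}.

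\paragraph{Self-Targeting.} It is a classical idea in public economics that a restricted in-kind benefit attracts only those who need it~\cite{NZ82,BC91}. Kang and Watt~\cite{KW24} design optimal programs for consumers who must choose between the program and a private market. Tokarski~\cite{Tok26} studies targeting without transfers and discusses Feeding America. The express lane applies this idea. What is new is a prior-free rule that works for arbitrary groups of consumers, and its worst-case optimality.

\paragraph{Lower Bounds for All Mechanisms.} Changing preferences so that an equilibrium survives is the principle behind Maskin monotonicity~\cite{Mas99}. It has given Price of Anarchy lower bounds for matching~\cite{CFF15}, budgeted resource allocation~\cite{CV17} and scheduling~\cite{FGL18}. We apply it by changing whom a center represents.

\section{Preliminaries}

There are $m$ divisible items and $n$ individuals, partitioned into sets $I_1,\dots,I_C$ that are served by $C\ge2$ centers. The weight of center $c$ is $w_c=|I_c|/n$, and $w(S)$ is the total weight of a set $S$ of centers. Valuations are additive. They form a nonnegative $m\times n$ matrix $A$ whose columns $A^{(i)}$ have Euclidean length $1$.

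We use per-capita units. For vectors indexed by items, $\ip{x}{y}=\frac1m\sum_jx_jy_j$ and $\|x\|_k=(\frac1m\sum_j|x_j|^k)^{1/k}$. Products, quotients and inequalities of vectors are coordinatewise. Individual $i$ has valuation $v_i=\sqrt m\,A^{(i)}$, so $\|v_i\|_2=1$. Giving center $c$ the \emph{bundle} $x_c\ge0$ means giving it a fraction $w_cx_{c,j}$ of item $j$. An allocation is thus feasible if $\sum_cw_cx_c\le\one$.

\head{Welfare.} For $p\in[-\infty,1]$, let $M_p(u)=(\sum_cw_cu_c^p)^{1/p}$, with the usual limits. We use the same notation for other probability weights. The utility of a center is
\[
U_c(x)=\max\Big\{M_p\big((\ip{v_i}{y_i})_{i\in I_c}\big):\ y_i\ge0,\ \tfrac1{|I_c|}\textstyle\sum_{i\in I_c}y_i\le x\Big\},
\]
where members have equal weights. This function is continuous, concave, nondecreasing and homogeneous of degree one. The welfare of an allocation is $W=M_p((U_c(x_c))_c)$, and $\OPT$ is its maximum. These are the quantities of~\cite{AMPW24} multiplied by $n/\sqrt m$.

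For $p<0$ and a nonempty set $S$, let $M_p^S(u)=(\sum_{c\in S}w_cu_c^p)^{1/p}$, or $\min_{c\in S}u_c$ if $p=-\infty$. Note that $1/p=1-1/\theta$. The following standard inequalities are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:means}
Let $q=p/(1-p)$, so that $q=-\theta$ for $p<0$ and $q=\infty$ for $p=1$. Let $\alpha>0$ and $\beta,u\ge0$.
\begin{enumerate}
\item[(a)] $M_p(\alpha\beta)\le M_q(\alpha)M_1(\beta)$. For $p<0$, equality holds when $\beta$ is proportional to $\alpha^{-\theta}$.
\item[(b)] If $p<0$ and $\emptyset\ne S\subseteq R$, then $M_p(u)\le M_p^R(u)\le w(S)^{-1/\theta}\sum_{c\in S}w_cu_c$.
\item[(c)] If $p<0$, then $M_p(\alpha)\ge(\min\alpha)^\theta M_q(\alpha)^{1-\theta}$. If $p\ge0$, then $M_q(\alpha)\le(\max\alpha)^pM_p(\alpha)^{1-p}$.
\end{enumerate}
\end{lemma}

\head{Matrix Coherence.} Let $\Pi$ be the orthogonal projection onto the column space of $A$. The rank of $A$ times its incoherence equals $m\max_j\Pi_{jj}$. We write $\Wl$ for the set of instances in which this is at most $\ell$, and we put $L=\sqrt\ell\ge1$. Every instance with $m\le\ell$ lies in $\Wl$. As observed in~\cite{AMPW24}, $A_{j,i}=e_j^T\Pi A^{(i)}\le\sqrt{\Pi_{jj}}$. Consequently, on $\Wl$,
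\begin{equation}\label{eq:basic}
v_i\le L\one,\qquad U_c(x)\le L\|x\|_1,\qquad \OPT\le\max_{x\text{ feasible}}\sum_cw_cU_c(x_c)\le L.
\end{equation}

\head{Mechanisms.} A mechanism gives each center an arbitrary set of messages and maps message profiles to feasible allocations. It may depend on $p$, $\ell$, $m$ and the sizes of the centers. This covers all budget and payment rules in an artificial currency. A randomized mechanism outputs a lottery over feasible allocations, and centers then maximize expected utility.

\head{The Trading Post.} Center $c$ submits bids $b_c\ge0$ with $\|b_c\|_1\le1$. This means that it spends $|I_c|b_{c,j}/m$ of its budget $|I_c|$ on item $j$. It receives the bundle $b_c/\sum_{c'}w_{c'}b_{c'}$.

\head{Price of Anarchy.} A deterministic mechanism is \emph{admissible} if it has a pure Nash equilibrium on every instance in $\Wl$. Its Price of Anarchy $PoA_{p,\ell}$ is the supremum of $\OPT/W$ over these instances and their pure equilibria. A direct mechanism is \emph{truthful} if reporting its members' valuations is a dominant strategy for each center. Its \emph{ratio} is the supremum of $\OPT/\E[W]$ under truthful reports.

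\section{Negative Results for Arbitrary Mechanisms}\label{sec:lower}

In all lower bounds, the constants in $O$, $\Omega$ and $\Theta$ depend only on $p$. We may assume that $\ell$ exceeds a constant depending on $p$, since every ratio is at least $1$. Missing proofs are in Appendix~\ref{app}.

\subsection{Three Types of Centers}

Fix $p<0$. A fraction $\eta=\Theta(1/\ell)$ of the items are \emph{scarce}. The others are \emph{common}, and $\com$ is their indicator vector. Fix $a>0$ with $a^\theta\le1/2$. There are three kinds of individuals.
\begin{itemize}
\item A \emph{seeker} values each common item at $a$ and each scarce item at $h$, where $0<h\le\eta^{-1/2}$ is chosen so that her norm is $1$.
\item A \emph{generalist} has valuation $g\com$, where $g=(1-\eta)^{-1/2}\in[1,\sqrt2]$.
\item A \emph{specialist} has value $0$ for scarce items, and value $\Theta(L)$ for a small set of common items. The details differ between our two constructions.
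\end{itemize}
We summarize a bundle by
\[
Q(x)=\ip{\com}{x},\qquad Y(x)=\tfrac ha\ip{\one-\com}{x},\qquad T(x)=Q(x)+Y(x).
\]
A seeker values $x$ at $aT(x)$. The supply satisfies $Q(\one)=1-\eta$ and $Y(\one)\le\sqrt\eta/a$. Put
\[
D_0=1,\qquad D_1=\lfloor(L/4)^\theta\rfloor,\qquad\lambda=gD_1^{1/\theta},\qquad D_2=\lfloor(\lambda/a)^\theta\rfloor.
\]
Then $\lambda=\Theta(L)$ and $g\le\lambda\le L/\sqrt8$. A center of \emph{type} $t\in\{0,1,2\}$ has $D_t$ non-seekers for each seeker. The non-seekers are generalists if $t=0$ and specialists otherwise. We call the types \emph{poor} ($t=0$), \emph{mimic} ($t=1$) and \emph{rich} ($t=2$).

Let $\lambda_0=g$ and $\lambda_1=\lambda_2=\lambda$. Let $V_t$ be the utility that a center of type $t$ would have if each of its non-seekers had valuation $\lambda_t\com$. For a poor center this is the true utility. For the other types it is an idealization, because $\lambda\com$ is not normalized.

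\begin{lemma}\label{lem:types}
There are $\rho_0=\Theta(a)$, $\rho_1=\Theta(aL)$ and $\rho_2=\Theta(L)$ such that, for every bundle $x$,
\[
\frac{V_2(x)}{\rho_2}\le\frac{V_1(x)}{\rho_1}=\frac{V_0(x)}{\rho_0}\le T(x),
\]
with equality throughout if $Y(x)\le Q(x)$. Moreover, $V_0(x)=O(Q(x))$.
\end{lemma}

\begin{proof}
Let $\nu=1/(1+D_t)$ be the fraction of seekers. They get all of the scarce items and some amount $s$ of the common ones. By concavity, identical members can be treated equally. So
\[
V_t=\max_{0\le s\le Q}M_p\Big(\frac{\lambda_t(Q-s)}{1-\nu},\frac{a(Y+s)}{\nu}\Big)\quad\text{with weights }(1-\nu,\nu).
\]
Define $\rho_t^{-\theta}=(1-\nu)\lambda_t^{-\theta}+\nu a^{-\theta}$ and $\sigma_t=\nu(\rho_t/a)^\theta$, so that $1-\sigma_t=(1-\nu)(\rho_t/\lambda_t)^\theta$. For finite $p$ we have $\theta(1-p)=-p$. Hence $\nu^{1-p}a^p=\sigma_t^{1-p}\rho_t^p$ and $(1-\nu)^{1-p}\lambda_t^p=(1-\sigma_t)^{1-p}\rho_t^p$. For $p=-\infty$ we have $a/\nu=\rho_t/\sigma_t$ and $\lambda_t/(1-\nu)=\rho_t/(1-\sigma_t)$. In both cases $V_t=\rho_t\Psi_{\sigma_t}$, where
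\[
\Psi_\sigma=\max_{0\le s\le Q}M_p\Big(\frac{Q-s}{1-\sigma},\frac{Y+s}{\sigma}\Big)\quad\text{with weights }(1-\sigma,\sigma).
\]

The number $\Psi_\sigma$ is the best $p$-mean consumption of a unit mass of people when an amount $Q$ may go to anybody and an amount $Y$ may go only to a designated set of mass $\sigma$. It is therefore nondecreasing in $\sigma$ and at most $T$. If $\sigma\ge1/2$ and $Y\le Q$, the choice $s=\sigma T-Y\in[0,Q]$ gives $\Psi_\sigma=T$.

The odds $\sigma_t/(1-\sigma_t)=(\lambda_t/a)^\theta/D_t$ equal $(g/a)^\theta\ge2$ for $t=0,1$, and lie in $[1,2]$ for $t=2$. Thus $1/2\le\sigma_2\le\sigma_1=\sigma_0$, which proves the displayed chain and its equality case. Also $\rho_t=a(\sigma_t(1+D_t))^{1/\theta}=\Theta(aD_t^{1/\theta})$, which gives the three orders of magnitude. Finally, Lemma~\ref{lem:means}(b) applied to the generalists gives $V_0\le2^{1/\theta}gQ$.
\end{proof}

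Suppose that each center $c$ has a type $t(c)$ and satisfies $U_c(\com)=\Omega(\rho_{t(c)})$. Give it the bundle $\beta_c\com$, where $\beta_c$ is proportional to $\rho_{t(c)}^{-\theta}$ and $M_1(\beta)=1$. If the poor and mimic centers have total weights $\omega_0$ and $\omega_1$, the equality case of Lemma~\ref{lem:means}(a) gives
\begin{equation}\label{eq:opt}
\OPT^{-\theta}=O\big(\omega_0a^{-\theta}+\omega_1(aL)^{-\theta}+L^{-\theta}\big).
\end{equation}
Theorems~\ref{thm:nash} and~\ref{thm:bayes} use the parameters
\begin{equation}\label{eq:param}
a=L^{-1/(1+\theta)},\qquad B=aL,\qquad\delta=(a/L)^\theta=\ell^{-\gamma(p)}.
\end{equation}
They satisfy $\delta a^{-\theta}=B^{-1-\theta}=L^{-\theta}$, so the three terms of~\eqref{eq:opt} balance at $\omega_0=\delta$ and $\omega_1=1/B$. They also give $Y(\one)=O(1/B)$ and $T(\one)\le2$.

\subsection{Pure Nash Equilibria}

Here there are $m=\lfloor\ell\rfloor$ items, one of which is scarce, so every instance lies in $\Wl$. Each center has $N=2(1+D_1)(1+D_2)(m-1)$ members. The next lemma fits real specialists to a given bundle.

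\begin{lemma}\label{lem:fit}
For every bundle $x$ and $t\in\{1,2\}$, there is a center of type $t$ with $N$ normalized members whose utility $U$ satisfies $U\le V_t$ everywhere, with equality at $x$ and at $\com$.
\end{lemma}

\begin{proof}
The number $k$ of specialists is a positive multiple of $m-1$. We cut the common part of $x$ into $k$ parcels of equal total amount, each containing at most two items, by Walker's alias method~\cite{Wal77}. Pad the list of amounts with zeros to length $k$. Form a parcel from the smallest entry, topped up to the average from the largest. Delete the smallest entry, which leaves the average unchanged, and repeat.

Assign each specialist one parcel and one \emph{home item}, so that every common item is the home of equally many specialists. Choose three common items that include her home item and the items in her parcel. She values these at $\lambda$, and all other common items at the number in $[0,\lambda]$ that makes her norm $1$. This number exists because $3\lambda^2/m\le1\le(1-\eta)\lambda^2$.

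Her valuation is at most $\lambda\com$, so $U\le V_t$. Let $s$ attain the maximum defining $V_t(x)$. Give the seekers the scarce item and a fraction $s/Q(x)$ of every parcel, and give each specialist the rest of her parcel. (If $Q(x)=0$ there is nothing to divide.) She values it at $\lambda$ per unit, so $U(x)=V_t(x)$. For $\com$, do the same with parcels made of home items.
\end{proof}

\begin{theorem}\label{thm:nash}
For every $p\in[-\infty,0)$, every admissible mechanism has $PoA_{p,\ell}=\Omega(\ell^{\gamma(p)})$.
\end{theorem}

\begin{proof}
Use the parameters~\eqref{eq:param}. Start with $C=\lceil1/\delta\rceil$ poor centers and fix a pure equilibrium, with allocation $x$. Number the centers so that $T(x_1)\le\dots\le T(x_C)$. These numbers average at most $2$, so there is a largest index $k\ge1$ with $kT(x_k)\le2$. Every $c>k$ has $T(x_c)>2/(k+1)\ge1/k$.

We form a second instance. Centers $1,\dots,k$ stay poor. Each center $c>k$ is replaced by a center fitted to $x_c$ by Lemma~\ref{lem:fit}. The replacement is rich if $Y(x_c)\le Q(x_c)$ and is a mimic otherwise.

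\paragraph{The equilibrium survives.} The sizes of the centers have not changed, so neither has the mechanism. Suppose that a replaced center $c$, of type $t$, can obtain $y$ by deviating. Then $V_0(y)\le V_0(x_c)$, by the original equilibrium condition. By Lemmas~\ref{lem:types} and~\ref{lem:fit},
\[
U_c(y)\le V_t(y)\le\frac{\rho_t}{\rho_0}V_0(y)\le\frac{\rho_t}{\rho_0}V_0(x_c)=V_t(x_c)=U_c(x_c).
\]

\paragraph{Its welfare is low.} Each mimic has $Y(x_c)>T(x_c)/2>1/(2k)$. Hence $\omega_1\le2kY(\one)=O(k/B)$. Also $\omega_0=k/C\le k\delta$. By~\eqref{eq:opt}, $\OPT=\Omega(Lk^{-1/\theta})$. On the other hand, Lemma~\ref{lem:means}(b) applied to the poor centers gives
\[
W\le\Big(\frac kC\Big)^{-1/\theta}\frac{k\rho_0T(x_k)}{C}\le\frac{2\rho_0C^{1/\theta}k^{-1/\theta}}{C}=O\Big(\frac{Lk^{-1/\theta}}{C}\Big),
\]
since $C^{1/\theta}=\Theta(L/a)$. Therefore $\OPT/W=\Omega(C)=\Omega(\ell^{\gamma(p)})$.
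\end{proof}

The same centers show that markets do not attain this bound.

\begin{proposition}\label{prop:market}
For every $p\in[-\infty,0)$, there is an instance in $\Wl$ with an allocation that is both a competitive equilibrium with proportional budgets and an equilibrium outcome of the Trading Post, and for which $\OPT/W=\Omega(\ell^\theta)$.
\end{proposition}

\begin{proof}
Take $a=2\sqrt\eta$, so that $Y(\one)\le1/2\le Q(\one)$. Take $C=\lceil\ell^\theta\rceil$ centers. One is poor, and the others are rich and fitted to $\one$. Let $\pi$ be the seekers' valuation, scaled so that $\|\pi\|_1=1$. Then $T(x)$ is proportional to $\ip\pi x$. By Lemmas~\ref{lem:types} and~\ref{lem:fit}, the bundle $\one$ maximizes each $U_c$ subject to $\ip\pi x\le1$. So equal division is a competitive equilibrium.

It is also the outcome when all centers bid $\pi$ at the Trading Post. A center that instead bids $\varphi\pi$, with $\ip\pi\varphi\le1$, gets $x_j=\varphi_j/(1-1/C+\varphi_j/C)$. Jensen's inequality gives $\ip\pi x\le1$, so it does not gain. Finally, \eqref{eq:opt} gives $\OPT=\Omega(L)$, while Lemma~\ref{lem:means}(b) gives $W=O(C^{1/\theta}a/C)=O(L/C)$.
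\end{proof}

\subsection{Private Valuations and Randomized Mechanisms}

\begin{theorem}\label{thm:bayes}
For every $p\in[-\infty,1]$, there is a distribution over $\Wl$, with independent valuations across centers, such that every Bayes--Nash equilibrium of every randomized mechanism satisfies $\E[\OPT]=\Omega(\ell^{\gamma(p)})\,\E[W]$. In particular, every truthful mechanism has ratio $\Omega(\ell^{\gamma(p)})$.
\end{theorem}

The case $p=0$ is trivial, and the case $p>0$ is in Appendix~\ref{app}. Let $p<0$ and use the parameters~\eqref{eq:param}. We can no longer fit the specialists to a bundle, because the mechanism may choose bundles at random. We need one population of specialists that works for all bundles.

Let $d=\lfloor L\rfloor$ and $C=d^8$. The common items are the points $j\in\{\pm1\}^d$, and there are $m_0=\lceil2^{d+1}/d^2\rceil\le2^d$ scarce items. A specialist of \emph{kind} $\xi\in\{\pm1\}^d$ values the common item $j$ at
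\[
\chi\Big(1+\frac{(\xi\cdot j)^2}{d}\Big),\qquad\text{where }\chi=\big((1-\eta)(6-2/d)\big)^{-1/2}\in[1/3,1].
\]
Her norm is $1$, because $\xi\cdot j$ has second moment $d$ and fourth moment $3d^2-2d$. Her values for common items lie in $[1/3,d+1]$. They are at least $d/12$ within Hamming distance $d/4$ of $\xi$. Each center has $2(1+D_1)(1+D_2)2^d$ members, and mimic and rich centers have equally many specialists of each kind. Let $U^t$ be the true utility of type $t$, so that $U^0=V_0$.

All valuations lie in the span of the indicator of the scarce items and the functions $1$ and $j_kj_{k'}$ ($k<k'$) on the cube. These vectors are orthogonal. The projection onto their span has diagonal entries $1/m_0$ and $(1+\binom d2)2^{-d}$, and it dominates $\Pi$. Since $m\le2^{d+1}$, we get $m\max_j\Pi_{jj}\le d^2$. So every profile of types lies in $\Wl$.

\begin{lemma}\label{lem:cube}
For $t\in\{1,2\}$ we have $U^t=O(V_t)$. If $x\le C\one$ and $Q(x)\ge1/\ell$, then $U^t(x)\ge V_t(x)/24$.
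\end{lemma}

\begin{proof}
The first claim holds because $d+1=O(\lambda)$. For the second, let $\mu(j)=x_j/(mQ(x))$. This is a probability measure on the cube with $\mu(j)\le C\ell\,2^{-d}$. We will divide $\mu$ among the $2^d$ kinds so that each kind gets value at least $2^{-d}d/24$. An equal share would be worth $2^{-d}\lambda\le2^{-d}d$ to idealized specialists. So it then suffices to serve the seekers as in $V_t(x)$, taking the same fraction of every common item, and to divide the remainder in this way.

For a subset $X$ of the cube, let $\Gamma(X)$ be the set of points within distance $d/4$ of $X$. Let $X$ be inclusion-maximal subject to $\mu(\Gamma(X))\le|X|2^{-d-1}$; the empty set satisfies this condition. By maximality, every nonempty $X'$ disjoint from $X$ has
\[
\mu(\Gamma(X'))\ge\mu(\Gamma(X\cup X'))-\mu(\Gamma(X))>|X'|2^{-d-1}.
\]
By the fractional form of Hall's theorem, we can give every kind $\xi\notin X$ a mass $2^{-d-1}$ of items within distance $d/4$ of $\xi$. This is worth at least $2^{-d}d/24$ to her, and a mass of at least $1/2$ remains.

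Suppose that $X$ is nonempty. The complement of $\Gamma(X)$ has $\mu$-measure at least $1/2$, hence uniform measure at least $1/(2C\ell)$. Let $\bar z$ be the mean distance from a uniform point to $X$. McDiarmid's inequality~\cite{McD89} says that a $1$-Lipschitz function on the cube deviates from its mean by at least $z$, in a given direction, with probability at most $e^{-2z^2/d}$. Applying it in both directions,
\[
\frac{|X|}{2^d}\cdot\frac1{2C\ell}\le\exp\Big(-\frac{2\bar z^2+2(d/4-\bar z)_+^2}{d}\Big)\le e^{-d/16}.
\]
As $C\ell$ is polynomial in $d$, we get $|X|\le2^d/d$. Divide the remaining mass equally among the kinds in $X$. Each gets mass at least $d\,2^{-d-1}$, which is worth at least $2^{-d}d/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes} for $p<0$]
Each of the $C$ centers is independently poor with probability $\delta$, a mimic with probability $1/B$, and rich with the remaining probability, which is at least $1/2$. Fix a mechanism and a Bayes--Nash equilibrium. Let $\E_t$ denote expectation over the bundle of a uniformly random center, conditioned on that center having type $t$. By independence, a center that plays the strategy of another type gets that type's distribution of bundles. Hence
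\begin{equation}\label{eq:ic}
\E_{t'}[U^t]\le\E_t[U^t]\qquad\text{for all }t,t'.
\end{equation}
Feasibility gives $\E_2[T]\le4$ and $\E_1[Y]\le BY(\one)=O(1)$. It also gives $x_c\le C\one$, as Lemma~\ref{lem:cube} requires.

\paragraph{The rich constrain the mimics.} Discarding scarce items shows that $V_2\ge\rho_2Q$. By Lemma~\ref{lem:cube}, every allocated bundle satisfies $Q\le1/\ell+24U^2/\rho_2$. By~\eqref{eq:ic},
\[
\E_1[Q]\le1+24\,\E_2[U^2]/\rho_2=O(1+\E_2[T])=O(1).
\]
Thus $\E_1[T]=O(1)$, and so $\E_1[U^1]=O(\rho_1)$.

\paragraph{The mimics constrain the poor.} If $Q<1/\ell$, then $V_0=O(1/\ell)$. Otherwise $V_0=(\rho_0/\rho_1)V_1\le24(\rho_0/\rho_1)U^1$. By~\eqref{eq:ic}, $\E_0[V_0]=O(1/\ell+\rho_0)=O(a)$.

\paragraph{Comparing with the optimum.} Let $G$ be the event that $\delta/2\le\omega_0\le2\delta$ and $\omega_1\le2/B$. By Chebyshev's inequality, $G$ fails with probability at most $(4/\delta+B)/C=O(\ell^{-3})$. On $G$, \eqref{eq:opt} gives $\OPT=\Omega(L)$. We bound $W$ by Lemma~\ref{lem:means}(b), applied to the poor centers, on $G$, and by~\eqref{eq:basic} elsewhere:
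\[
\E[W]\le(\delta/2)^{-1/\theta}\,\delta\,\E_0[V_0]+O(L\ell^{-3})=O(\delta L).
\]
Since $\delta=\ell^{-\gamma(p)}$, the theorem follows.
\end{proof}

\section{The Express Lane Mechanism}

Fix any reserve bid $\zeta\in(0,1]$, and let $Z=\{z\in[0,1]^m:\|z\|_1\le1/L\}$. An element of $Z$ is a fractional selection of at most $m/\sqrt\ell$ items.

\begin{definition}[Express Lane]
Each center submits bids $b_c\ge0$ with $\|b_c\|_1\le1$. It also chooses either to stay in the market or to join the lane with an order $z_c\in Z$. Let $\pi=\zeta\one+\sum_cw_cb_c$, where the sum is over all centers, and let $f$ be the total weight of the centers in the lane. A center in the market receives $b_c/(2\pi)$. A center in the lane receives only $z_c/(2f)$.
\end{definition}

The market and the lane each use at most half of every item, so the allocation is feasible. The rules do not depend on $p$. Section~\ref{sec:tools} contains the lemmas behind the analysis, Section~\ref{sec:poa} bounds the Price of Anarchy, and Section~\ref{sec:truthful} treats truthful mechanisms.

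\subsection{Consequences of Incoherence and Fairness}\label{sec:tools}

\begin{lemma}\label{lem:order}
For every center, the value $\Lambda_c=\max_{z\in Z}U_c(z)$ of its best order lies in $[1/L,1]$.
\end{lemma}

\begin{proof}
The upper bound follows from~\eqref{eq:basic}. For the lower bound, note that $v_i/L\in Z$, because $v_i\le L\one$ and $\|v_i\|_1\le\|v_i\|_2=1$. The center can order the average of these vectors over $i\in I_c$ and give $v_i/L$ to member $i$. Her utility is $\ip{v_i}{v_i}/L=1/L$.
\end{proof}

Call a positive vector $(u_c)_c$ \emph{$K$-fair} if $\sum_cw_cU_c(x_c)/u_c\le K$ for every feasible $x$. This is approximate proportional fairness. By Lemma~\ref{lem:means}(a), a $K$-fair vector satisfies
\begin{equation}\label{eq:fair}
\OPT\le K\,M_q(u).
\end{equation}
For $p<0$ and a nonempty set $R$ of centers, define
\[
\OPT_R=\max_{x\text{ feasible}}M_p^R\big((U_c(x_c))_c\big),\qquad F_R=(3/\OPT_R)^{\theta/(1+\theta)},\qquad F=F_{[C]}.
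\]
Since $\OPT_R\ge\OPT$, we have $F_R\le F$. The next lemma says that fairness leaves few centers badly off.

\begin{lemma}\label{lem:few}
Let $p<0$, let $u$ be $6$-fair, and let $S\subseteq R$ and $f>0$. If $u_c\le1/(2f)$ for all $c\in S$, then $w(S)\le F_R^{1+\theta}f^{-\theta}$.
\end{lemma}

\begin{proof}
Assume $S\ne\emptyset$ and let $x$ attain $\OPT_R$. Fairness gives $\sum_{c\in S}w_cU_c(x_c)\le3/f$. By Lemma~\ref{lem:means}(b), $\OPT_R\le w(S)^{-1/\theta}\cdot3/f$, which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:floor}
Let $u$ be $6$-fair. Suppose that every center has $u_c\ge1/(2L)$ if $p\ge0$, and $u_c\ge1/(2L(F+w_c))$ if $p<0$. Then $\OPT\le8\ell^{\gamma(p)}M_p(u)$.
\end{lemma}

\begin{proof}
Let $p<0$ and put $\phi=1/(4LF)$. If $w_c\le F$, then $u_c\ge\phi$ by hypothesis. If $w_c>F$, then Lemma~\ref{lem:few} with $S=\{c\}$, $R=[C]$ and $f=F$ shows that $u_c>1/(2F)\ge\phi$. Since $\OPT\le L$,
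\[
\frac{\OPT}{\phi}=4\cdot3^{\theta/(1+\theta)}L\cdot\OPT^{1/(1+\theta)}\le7L^{(2+\theta)/(1+\theta)}.
\]
By Lemma~\ref{lem:means}(c) and~\eqref{eq:fair},
\[
\frac{\OPT}{M_p(u)}\le\Big(\frac{\OPT}{\phi}\Big)^\theta\Big(\frac{\OPT}{M_q(u)}\Big)^{1-\theta}\le7^\theta6^{1-\theta}\ell^{\gamma(p)}.
\]

Now let $p\ge0$ and put $\tilde u_c=\min\{u_c,L/2\}\in[1/(2L),L/2]$. Since $1/\tilde u_c\le1/u_c+2/L$, \eqref{eq:basic} shows that $\tilde u$ is $8$-fair. By~\eqref{eq:fair} and Lemma~\ref{lem:means}(c),
\[
\OPT\le8\Big(\frac{L/2}{M_p(\tilde u)}\Big)^pM_p(\tilde u)\le8\ell^pM_p(u).\qedhere
\]
\end{proof}

\subsection{Price of Anarchy of the Express Lane Mechanism}\label{sec:poa}

\begin{theorem}\label{thm:lane}
For every $p\in[-\infty,1]$, the Express Lane mechanism is admissible and has $PoA_{p,\ell}\le8\ell^{\gamma(p)}$.
\end{theorem}

\begin{proof}
We first construct an equilibrium. We then show that every equilibrium satisfies the hypotheses of Lemma~\ref{lem:floor}.

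\paragraph{Existence.} Consider the game without the lane. Strategy sets are compact and convex. Since $\zeta>0$, the payoff $U_c(b_c/(2\pi))$ is continuous. It is concave in $b_c$, because each coordinate of $b_c/\pi$ is concave in $b_c$ and $U_c$ is concave and nondecreasing. Such a game has a pure equilibrium~\cite{Ros65}. Fix its bids, and let $\alpha_c$ be its payoffs. These are positive, since a uniform bid buys some of every item.

Put $\tau_c=\Lambda_c/(2\alpha_c)$. Go through the centers in nonincreasing order of $\tau_c$. Move $c$ to the lane, with a best order, if the lane's weight including $c$ is then at most $\tau_c$. Leave all bids unchanged, so that the best market payoff of each center is still $\alpha_c$. Let $f$ be the final weight of the lane. Each center in the lane has $\tau_c\ge f$, because the last one admitted does, and so it gets $\Lambda_c/(2f)\ge\alpha_c$. Each other center has $f+w_c>\tau_c$, so it would get less than $\alpha_c$ by joining. This is an equilibrium.

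\paragraph{Fairness.} Fix any pure equilibrium, with utilities $u_c>0$, and any feasible allocation $x$. Put $\beta_c=\ip\pi{x_c}$. If $x_c\ne0$, center $c$ can stay in the market and bid $\pi x_c/\beta_c$. Since $w_cx_c\le\one$, the new prices are at most $\pi(1+1/\beta_c)$. The center therefore receives at least $x_c/(2+2\beta_c)$. It follows that
\[
\sum_cw_c\frac{U_c(x_c)}{u_c}\le\sum_cw_c(2+2\beta_c)\le2+2\|\pi\|_1\le6.
\]

\paragraph{The lane is short.} By Lemma~\ref{lem:order}, every center can secure $1/(2L\min\{1,f+w_c\})$ in the lane. This suffices for $p\ge0$. For $p<0$ it remains to show that $f\le F$. Assume $f>0$. Each center in the lane has $u_c\le1/(2f)$, again by Lemma~\ref{lem:order}. So Lemma~\ref{lem:few} gives $f\le F^{1+\theta}f^{-\theta}$, that is, $f\le F$.
\end{proof}

By Theorems~\ref{thm:nash} and~\ref{thm:lane}, the Express Lane has the optimal order of Price of Anarchy for every $p\le0$. For utilitarian welfare one can do better by exploiting complete information. The proof, in Appendix~\ref{app}, adapts Maskin's mechanism~\cite{Mas99}.

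\begin{theorem}\label{thm:util}
Every admissible mechanism has $PoA_{1,\ell}\ge\frac12\sqrt{\lfloor\ell\rfloor}$, and some admissible mechanism has $PoA_{1,\ell}\le2\sqrt\ell$.
\end{theorem}

\subsection{Truthful Mechanisms and the Price of Delegation}\label{sec:truthful}

A \emph{proportionally fair} allocation maximizes $\sum_cw_c\log U_c(x_c)$. For concave utilities, first-order optimality shows that its utility vector is $1$-fair. We use the following result of Cole et al.~\cite[Theorem~3.2 and Corollary~3.5]{CGG13}. For weighted bidders whose utilities are homogeneous of degree one, the Partial Allocation mechanism is truthful and gives each bidder at least $1/e$ of its proportionally fair utility.

\begin{theorem}\label{thm:truthful}
For every $p\in[-\infty,1]$, there is a deterministic truthful mechanism with ratio at most $8\ell^{\gamma(p)}$ on $\Wl$.
\end{theorem}

\begin{proof}
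Each center reports normalized valuations bounded by $L$. This is all that~\eqref{eq:basic} and Section~\ref{sec:tools} use. Run Partial Allocation with weights $|I_c|$ on half of the supply, and let $y_c$ be the bundle it assigns to $c$. Put $f_c=1$ if $p\ge0$, and $f_c=w_c+F_{[C]\setminus\{c\}}$ if $p<0$. Give center $c$ a best bundle, according to its report, from
\[
\{y_c\}\cup\{z/(2f_c):z\in Z\}.
\]

The number $f_c$ does not depend on the report of $c$, and no misreport improves $y_c$. So the mechanism is truthful.

For feasibility, we evaluate utilities according to the reports. The vector $\alpha_c=U_c(y_c)$ is $2e$-fair, hence $6$-fair. Let $S$ be the set of centers given a lane bundle, and suppose that $c\in S$ has the smallest $f_c$. It suffices to show that $w(S)\le f_c$, for then the lane uses at most half of each item. This is clear if $p\ge0$. If $p<0$, put $R=[C]\setminus\{c\}$. Every $c'\in S$ has $\alpha_{c'}\le1/(2f_{c'})\le1/(2F_R)$. Lemma~\ref{lem:few} gives $w(S\setminus\{c\})\le F_R$, as required.

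The final utilities are at least $\alpha_c$, so they are $6$-fair. They are also at least $1/(2Lf_c)$, and $f_c\le w_c+F$ when $p<0$. Lemma~\ref{lem:floor} gives the ratio.
\end{proof}

By Theorem~\ref{thm:bayes}, this ratio has the optimal order for every $p$. To see how much of it is due to delegation, we solve the same problem when each center has a single member. The proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm:direct}
Suppose that $|I_c|=1$ for all $c$. The optimal ratio of a truthful mechanism on $\Wl$ is $\Theta(\ell^p)$ for $p\in[0,1]$ and $\Theta(\ell^{\theta/(1+\theta)})$ for $p<0$. The lower bounds also hold in the Bayesian sense of Theorem~\ref{thm:bayes}.
\end{theorem}

For $p<0$ we have $\gamma(p)=\frac12\big(\theta+\frac\theta{1+\theta}\big)$. The optimal exponent under delegation thus lies exactly halfway between the optimal exponent without delegation and the exponent of the market in Proposition~\ref{prop:market}.

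\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:means}]
The cases $p\in\{-\infty,0,1\}$ and zero entries follow by taking limits.

(a) For $0<p<1$ this is H\"older's inequality, since $1/p=1/q+1$. For $p<0$ we have $1/\theta=1/|p|+1$. H\"older's inequality then gives $M_\theta(1/\alpha)\le M_{|p|}(1/(\alpha\beta))M_1(\beta)$, which rearranges to the claim. If $\beta=\alpha^{-\theta}$, both sides of the claim equal $(\sum_cw_c\alpha_c^{-\theta})^{1/p}$.

(b) Dropping terms from the sum increases its $(1/p)$-th power. Also, $M_p^S(u)$ is $w(S)^{1/p}$ times the $p$-mean of $u$ on $S$, which is at most the arithmetic mean on $S$. Now use $1/p-1=-1/\theta$.

(c) For $p<0$ we have $p<q$, so $\alpha_c^p\le(\min\alpha)^{p-q}\alpha_c^q$. Average, take the power $1/p$, and use $q/p=1-\theta$. For $p>0$, average $\alpha_c^q\le(\max\alpha)^{q-p}\alpha_c^p$, take the power $1/q$, and use $p/q=1-p$.
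\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}, and of Theorem~\ref{thm:bayes} for $p>0$]
The upper bound for $p\ge0$ is Theorem~\ref{thm:truthful}.

\paragraph{Upper bound for $p<0$.} Run Partial Allocation. Let $x$ be a proportionally fair allocation, with utilities $\alpha_i$. The optimality conditions of the Eisenberg--Gale program give prices $\pi$ with the following properties. Items with positive price are sold out. Each individual spends $\ip\pi{x_i}=1$. Finally, $v_i\le\alpha_i\pi$, with equality on the items that $i$ receives, so these items have price at most $L/\alpha_i$. By~\eqref{eq:fair},
\[
\|\pi\|_{1+\theta}^{1+\theta}=\sum_iw_i\ip{\pi^{1+\theta}}{x_i}\le\sum_iw_i(L/\alpha_i)^\theta\le(L/\OPT)^\theta.
\]
Let $k=(1+\theta)/\theta\ge2$. Then $\|v_i\|_k\le L^{1-2/k}=L^{(1-\theta)/(1+\theta)}$, and
\[
1=\ip{v_i}{v_i}\le\alpha_i\ip\pi{v_i}\le\alpha_i\|\pi\|_{1+\theta}\|v_i\|_k.
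\]
Hence $\OPT/\alpha_i\le(L\cdot\OPT)^{1/(1+\theta)}\le\ell^{1/(1+\theta)}$. By Lemma~\ref{lem:means}(c) and~\eqref{eq:fair}, $\OPT/M_p(\alpha)\le\ell^{\theta/(1+\theta)}$. Partial Allocation loses a further factor of at most $e$.

\paragraph{Setup for the lower bounds.} There are $m=\lfloor\ell\rfloor$ items, one of which is scarce, and $n=\lceil\ell^4\rceil$ independent individuals. Each individual draws a uniformly random common item $k$ as her \emph{favorite}. Here a specialist values her favorite at $\sqrt m$ and everything else at $0$.

Each prior below has at most $2m$ possible valuations, and each of them has probability at least $\ell^{-2}$. Let $G$ be the event that every valuation has frequency within a factor $2$ of its probability. By Chebyshev's inequality, $G$ fails with probability at most $8\ell^3/n=O(1/\ell)$. Its failure therefore contributes $O(1/L)$ to $\E[W]$. As before, subscripts on $\E$ condition on the kind of a uniformly random individual, and $u$ is her utility in a fixed Bayes--Nash equilibrium.

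\paragraph{Lower bound for $p>0$.} An individual is a specialist with probability $\epsilon=\ell^{-p}\le1/2$. Otherwise she is a seeker with $a=1/L$. A seeker values $\one$ at $O(1/L)$, so feasibility gives $\E_{\rm seek}[u]=O(1/L)$. She can imitate a random specialist, so $a\,\E_{\rm spec}[Q]=O(1/L)$. Hence $\E_{\rm spec}[u]=O(L)$.

By concavity, $W\le2^{1/p}\sum_Sw(S)^{1/p-1}\sum_{i\in S}w_iu_i$, where $S$ ranges over the two groups. Therefore $\E[W]=O(1/L+\epsilon^{1/p}L)=O(1/L)$. On $G$, sharing each common item among its specialists gives each of them utility $\Omega(L/\epsilon)$. So $\OPT=\Omega(\epsilon^{1/p}L/\epsilon)=\Omega(\ell^p/L)$. Since centers with one member are a special case of delegation, this also proves Theorem~\ref{thm:bayes} for $p>0$.

\paragraph{Lower bound for $p<0$.} Let $\epsilon=\ell^{-\theta/(1+\theta)}\le1/2$ and $a=1/(L\epsilon)=L\epsilon^{1/\theta}\le1$. With probability $\epsilon$ an individual is \emph{needy}: she values her favorite at $a$, the scarce item at $\sqrt{m-a^2}$, and the other items at $0$. Otherwise she is a specialist.

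Feasibility gives $\E_{\rm spec}[x_k/m]\le2$, where $k$ is the individual's favorite. A specialist can imitate a needy individual with the same favorite, so $\E_{\rm needy}[x_k/m]\le2$. By feasibility, the scarce item contributes at most $1/(\epsilon\sqrt m)=O(a)$ to $\E_{\rm needy}[u]$. Thus $\E_{\rm needy}[u]=O(a)$, and Lemma~\ref{lem:means}(b) gives
\[
\E[W]=O(\epsilon^{1-1/\theta}a+1/L)=O(\epsilon L).
\]
On $G$, give half of each common item to the needy individuals who favor it and half to its specialists. Their utilities are $\Omega(a/\epsilon)$ and $\Omega(L)$ respectively. Since $\epsilon^{1/p}a/\epsilon=L$, we get $\OPT=\Omega(L)$. The ratio is $\Omega(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
For $p=1$ we have $U_c(x)=\ip{\bar v_c}{x}$, where $\bar v_c$ is the coordinatewise maximum of the members' valuations.

\paragraph{Lower bound.} Let $m=\lfloor\ell\rfloor$. Take $C>\sqrt m$ centers, each with $m$ members of valuation $\one$, so that $U_c(x)=\|x\|_1$. In an equilibrium, some center has $\|x_c\|_1\le1$. Give its members the valuations $\sqrt m\,e_1,\dots,\sqrt m\,e_m$ instead. This multiplies its utility function by $\sqrt m$, so the equilibrium survives. Now $\OPT=\sqrt m$ and $W\le1+\sqrt m/C\le2$.

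\paragraph{Upper bound.} We describe allocations by the fractions $y_c=w_cx_c\in[0,1]^m$, so that $W=\sum_c\ip{\bar v_c}{y_c}$. If $C=2$, giving each center half of everything has ratio at most $2$. Let $C\ge3$.

A \emph{profile} $r$ lists, for each center, a nonnegative vector $r_c$ with largest entry $1$. The true profile is $r_c^*=\bar v_c/\|\bar v_c\|_\infty$, and it satisfies $r^*_c\le\bar v_c\le Lr^*_c$. Let $y(r)$ split half of each item $j$ equally among the centers, and give the other half to a center with the largest $r_{c,j}$. All entries of $y(r)$ lie strictly between $0$ and $1$. The welfare of $y(r^*)$ is at least $\frac12\|\max_cr_c^*\|_1\ge\OPT/(2L)$.

A message consists of a \emph{claim}, which is a profile together with a nonnegative integer, and a \emph{request} in $[0,1]^m$. The outcome is as follows.
\begin{enumerate}
\item[(i)] If all claims equal $(r,0)$, the allocation is $y(r)$.
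\item[(ii)] If exactly one center $c$ differs from a common claim $(r,0)$, its request $y'$ is granted provided that $\ip{r_c}{y'}\le\ip{r_c}{y_c(r)}$. Nothing else is allocated.
\item[(iii)] Otherwise, the center with the largest integer gets its request, with ties broken by index. Nothing else is allocated.
\end{enumerate}
In case (ii), any center other than $c$ gets nothing, and in case (iii) so does any center that does not win. Such a center can name a larger integer than everybody else. Since $C\ge3$, this leads to case (iii), where it can take everything. So every equilibrium is in case (i).

In case (i), the bundles that $c$ can obtain by deviating are exactly the $y'\in[0,1]^m$ with $\ip{r_c}{y'}\le\ip{r_c}{y_c(r)}$. The point $y_c(r)$ is interior to the cube. It therefore maximizes $\ip{\bar v_c}{\cdot}$ over this set if and only if $\bar v_c$ is a positive multiple of $r_c$, that is, $r_c=r_c^*$. Hence equilibria exist, and all of them have the outcome $y(r^*)$.
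\end{proof}

\end{document}
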